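\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\cond}{\operatorname{cond}}
\newcommand{\Dir}{\operatorname{Dir}}
\newcommand{\Cm}{\mathbf{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\begin{document}

\title{Blind Inversion of Linear Channels using a Few Parity Checks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A vector $x$ passes through an unknown linear channel $H$, and we observe $y=Hx$. The channel belongs to a known, but otherwise arbitrary, $K$-dimensional space of matrices. We ask how many random linear constraints, or parity checks, $x$ must satisfy before it can be recovered efficiently.

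We prove that $O(K)$ checks suffice when $H$ has bounded condition number, \emph{however long $x$ is}. This order is optimal. The signal and the space of channels are both worst-case, the channel may be chosen after the checks are drawn, and the recovery is stable. The decoder solves a sequence of semidefinite programs in a $K\times K$ variable.

As a consequence, a random code of length $L=N+O(K)$ carries a message of length $N$ through every well-conditioned channel in such a space, including channels that vary in time. For convolution with a filter of length $K$, we show that $L=N+O(K\log^2L)$ suffices for every nonzero filter, even one with spectral nulls. Earlier guarantees for efficient blind deconvolution with a random code require a redundancy $L-N$ of at least a multiple of $N$.
\end{abstract}

\section{Introduction}

This paper is about the price of not knowing a linear channel. A message $m\in\R^N$ is encoded as $x=\Cm m$, where $\Cm$ is an $L\times N$ Gaussian matrix, and the receiver sees $y=Hx$. If $H$ were known and invertible, $L=N$ would be enough. Ahmed, Recht and Romberg \cite{ARR} treated the case where $H$ is convolution with an unknown, spectrally flat filter from a known incoherent subspace of dimension $K$. They showed that a convex program recovers the message once $L\gtrsim(N+K)\log^3L$.

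They compared their theorem with error correction by linear programming \cite{CT,RV05}, where protection against $K$ gross errors costs $L-N\approx K\log(L/K)$ symbols. The comparison exposes a gap. In error correction, the redundancy is governed by the size of the corruption. In the guarantees for blind deconvolution, including the later ones, it exceeds the length of the message, even if the filter has only ten taps. A count of parameters suggests that $L-N\approx K$ should be possible.

We show that a redundancy of this order can be reached in polynomial time, and in a much wider setting than convolution. The problem we solve is the following. We are given a linear space $\cH$ of real $L\times n$ matrices, of dimension at most $K$, a matrix $\Phi$ with $R$ rows, and a vector $y$. We are promised that
\begin{equation}\label{eq:problem}
y=Hx\quad\text{for some }H\in\cH,\qquad \Phi x=0,
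\end{equation}
and we want to find $x$ up to a scalar. Only $\Phi$ is random, and $R$ may be minute compared with $n$. The matrices in $\cH$ need not commute, and no incoherence is required of them.

\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean and operator norms, $A^*$ for the transpose, and $\Ball$ for the unit ball. For an injective matrix, $\cond(A)$ is the ratio of the largest singular value to the smallest; otherwise it is infinite. Unless bold or subscripted, the letters $C$ and $c$ are positive absolute constants that may change between uses, and $C_\alpha$ depends only on $\alpha$. A Gaussian vector or matrix has independent standard normal entries. The Gaussian complexity of $T\subset\R^n$ is $\gamma(T)=\E\sup_{a\in T}|\ip ga|$, with $g$ Gaussian. Running times count operations on real numbers, with Gaussian sampling and the standard matrix factorizations as polynomial-time primitives.

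\subsection{Parity-check observations}\label{sec:checks}

Let $x\in\R^n$ be a unit vector, $P=I-xx^*$, and $R<n$. By \emph{$R$ random checks for $x$} we mean the matrix
\begin{equation}\label{eq:Phi}
\Phi=R^{-1/2}GP,\qquad G\text{ an }R\times n\text{ Gaussian matrix}.
\end{equation}
The decoder sees $\Phi$, but not $G$ or $P$. Such checks arise in two ways.

Suppose first that $x$ lies in a known subspace of codimension $R$, uniformly distributed among those containing $x$. By the Gram--Schmidt process, an $R\times(n-1)$ Gaussian matrix is the product of a triangular matrix and an independent uniform orthonormal frame. The decoder can sample the triangular factor itself, and multiply it by a random orthonormal basis of the orthogonal complement of the subspace. After scaling, the result has the law \eqref{eq:Phi}. This covers the Gaussian code with $R=L-N$: given $\Cm m$, the range of $\Cm$ is spanned by $\Cm m$ and $N-1$ independent Gaussian vectors.

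Suppose instead that $x$ is unconstrained, but that we know an $(R+1)\times n$ Gaussian matrix $G'$ and the measurements $G'x$. Let the $R$ rows of $O$ be an orthonormal basis for $(G'x)^\perp$. Then $OG'=OG'P$, and $G'P$ is independent of $G'x$. So $R^{-1/2}OG'$ has the law \eqref{eq:Phi}.

We will use the matrices
\[
\Gamma=I-\Phi^*\Phi,\qquad \Delta=\Gamma-xx^*=P-\Phi^*\Phi .
\]
The first is known to the decoder and is an unbiased estimate of $xx^*$. Its error $\Delta=P\Delta P$ has norm about $n/R$ when $R\ll n$, so $\Gamma$ can be trusted only on small sets of vectors.

\subsection{Convex relaxation}\label{sec:alg}

We may assume that $\dim\cH=K$. Fix a basis $H_1,\ldots,H_K$ that is orthonormal in the trace inner product, and put $H(h)=\sum_kh[k]H_k$. The program in \cite{ARR} lifts the channel and the message together. We lift only the channel, replacing $hh^*$ by a symmetric $K\times K$ matrix $Z$. With $u=y/\|y\|$, define
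\[
M(Z)=\sum_{j,k}Z_{jk}H_j^*H_k,\quad
M'(Z)=\sum_{j,k}Z_{jk}H_jH_k^*,\quad
M_y(Z)=\sum_{j,k}Z_{jk}H_j^*(I-uu^*)H_k .
\]
Given a bound $\kappa$ on the condition number, set
\begin{equation}\label{eq:params}
\lambda=\frac1{2\kappa^2},\qquad \theta=1-\frac\lambda6,\qquad \epsilon=\frac{\lambda^2}{36},\qquad \delta_t=\theta^{t/2},
\end{equation}
and
\[
\cZ=\{Z\succeq0:\ M(Z)\preceq I,\ M'(Z)\preceq I\},\qquad
\cZ_\lambda=\{Z\in\cZ:\ M(Z)\succeq\lambda I\}.
\]
A lower bound on the singular values of $H(h)$ is not a convex condition on $h$, but it is a convex condition on $Z$. Note that $0\preceq M_y(Z)\preceq M(Z)\preceq I$ on $\cZ$.

Suppose that the true channel $H=H(h)$ were known and had norm one. The matrix $M_y(hh^*)$ annihilates $x$, and its other eigenvalues lie in $[\kappa^{-2},1]$. The Landweber iteration $v\mapsto v-\frac13M_y(hh^*)v$ would therefore remove all of $v$ except its component along $x$. Our decoder chooses a new $Z$ at every step. It removes as much energy as it can, provided that the checks report almost no loss along $x$.

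\medskip\noindent\textbf{Start.} Let $Q_{jk}=\ip{H_j^*u}{\Gamma H_k^*u}$. Find $Z\in\cZ$ that maximizes $\tr(QZ)$ to within $\epsilon$. Let $p$ be a unit eigenvector for the largest eigenvalue of $Z^{1/2}QZ^{1/2}$, and set $v_0=H(Z^{1/2}p)^*u$.

\medskip\noindent\textbf{Step $t$.} Find a feasible point $Z_t$, optimal to within $\epsilon\delta_t^2$, of the semidefinite program
\begin{equation}\label{eq:sdp}
\begin{array}{ll}
\max & \ip{v_t}{M_y(Z)v_t}\\[2pt]
\text{subject to} & Z\in\cZ_\lambda,\quad \ip{v_t}{M_y(Z)v_t}\le4\delta_t^2,\quad \ip{\Gamma v_t}{M_y(Z)v_t}\le3\epsilon\delta_t^2,
\end{array}
\end{equation}
and set $v_{t+1}=v_t-\frac13M_y(Z_t)v_t$.

\medskip\noindent\textbf{Stop.} For a target accuracy $\xi\in(0,1)$, return the first $v_t$ with $2\kappa\delta_t\le\xi$.

\subsection{Main results}

\begin{thm}\label{th:main}
Let $\cH$ be any space of real $L\times n$ matrices of dimension at most $K$, let $x\in\R^n$ be any unit vector, and let $\kappa\ge1$. Let $\Phi$ consist of $R$ random checks for $x$, where
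\begin{equation}\label{eq:R}
R\ \ge\ C\kappa^{15}K .
\end{equation}
With probability at least $1-2\exp(-cR/\kappa^8)$, the following holds simultaneously for all $H\in\cH$ with $\cond(H)\le\kappa$ and all $\xi\in(0,1)$. Given $y=Hx$, the decoder of Section~\ref{sec:alg} returns $v$ with
\[
\sin\angle(v,x)\le\xi .
\]
It takes $O(\kappa^2\log(2\kappa/\xi))$ steps, and time polynomial in $L,n,K,\kappa$ and $\log(1/\xi)$.
\end{thm}

Condition \eqref{eq:R} involves neither the length of the signal nor the accuracy. With one set of checks, the direction of the iterates converges linearly to that of $x$. The channel can then be found from the linear equations $H(h)x=y$, to the same extent as if $x$ had been a known pilot.

The dependence on $K$ is the best possible, for any decoder.

\begin{prop}\label{prop:lower}
Let $L=n$, let $H\in\cH$ be invertible, and suppose that $H_1x,\ldots,H_Kx$ are linearly independent. If $R\le K-2$, then almost surely there are $H'\in\cH$ arbitrarily close to $H$, and $x'$ not parallel to $x$, such that $H'x'=Hx$ and $\Phi x'=0$.
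\end{prop}

The same decoder tolerates noise. We allow one part of the noise to be fixed before the checks are drawn, and another part to be chosen afterwards.

\begin{thm}\label{th:stable}
In the setting of Theorem~\ref{th:main}, fix also $z_0\in\R^L$. With the same probability, the conclusion holds for every nonzero observation $y=Hx+z_0+z_1$, where $z_1$ may depend on $\Phi$, provided that
\begin{equation}\label{eq:noise}
\nu:=\frac{\|z_0\|+\sqrt{n/R}\,\|z_1\|}{\|y\|}\ \le\ \frac{\xi}{C\kappa^7}.
\end{equation}
\end{thm}

In particular, noise that is independent of the checks is amplified by a factor that depends on none of the dimensions.

Our last theorem concerns the leading example of \cite{ARR}, circular convolution with a short filter. Here the conditioning assumption can be dropped altogether.

\begin{thm}\label{th:fir}
Fix $\alpha\ge1$ and a nonzero $m\in\R^N$. Let $\Cm$ be an $L\times N$ Gaussian matrix with $L\ge2$ and
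\begin{equation}\label{eq:Lfir}
L\ \ge\ N+C_\alpha K\log^2L .
\end{equation}
There is a randomized decoder for which the following holds with probability $1-O(L^{-\alpha})$, simultaneously for all nonzero $w\in\R^L$ supported on the first $K$ coordinates and all $\xi\in(0,1)$. Given $\Cm$, $K$ and $y=w\ast\Cm m$, it returns $v$ with $\sin\angle(v,\Cm m)\le\xi$, in time polynomial in $L$ and $\log(1/\xi)$.
\end{thm}

We mention the limits of these results. They are uniform over channels, but hold for each fixed signal. Theorem~\ref{th:fir} is for exact data. We have not optimized the powers of $\kappa$, and we do not know whether a general space $\cH$ forces an efficient decoder to pay a power of $\kappa$ at all. We make no claim about practical running times.

\subsection{Relationship to training and other bilinear problems}

A transmitter that is free to design its code can protect a short filter with a pilot and guard intervals, at a cost of $O(K)$ symbols. In the model of \cite{ARR} and of Theorem~\ref{th:fir} the subspace is generic, and there is no pilot. For a general space $\cH$, guarding is also expensive. To keep the response to a pilot $p$ orthogonal to the response to the data, the data must be orthogonal to all the vectors $H_j^*H_kp$. This can take on the order of $K^2$ constraints.

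Every system of equations that is bilinear in $h\in\R^K$ and $x\in\R^n$ can be written as $H(h)x=y$. Theorem~\ref{th:main} is therefore a statement about worst-case bilinear systems. If the system is well conditioned in $x$ at the true $h$, then $O(K)$ additional random linear equations in $x$ make it solvable in polynomial time, with no initial guess.

For example, an arbitrary image under a well-conditioned, spatially varying blur with $K$ linear parameters can be restored from the blurred image and $O(K)$ Gaussian measurements of the sharp one. If the image lies in a fixed subspace with basis matrix $D$, such as a span of wavelets, we apply the theorem to $\{HD:H\in\cH\}$. Then only $HD$ needs to be well conditioned.

\subsection{Application: Channel protection at rates close to one}

\begin{cor}\label{cor:code}
Let $\cH$ be any $K$-dimensional space of $L\times L$ matrices, $m\in\R^N$ a nonzero message, and $\Cm$ an $L\times N$ Gaussian matrix. Let $R$ satisfy \eqref{eq:R}. With the probability in Theorem~\ref{th:main}, the direction of $\Cm m$ can be recovered from $H\Cm m$ to any accuracy by the decoder of Section~\ref{sec:alg}:
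\begin{enumerate}
\item[(a)] for all $H\in\cH$ with $\cond(H)\le\kappa$, if $L=N+R$;
\item[(b)] for all $H\in\cH$ with $\cond(H\bar\Cm)\le\kappa$, where the receiver forms $\bar\Cm$ by appending $R$ independent Gaussian columns to $\Cm$.
\end{enumerate}
\end{cor}

\begin{proof}
Part (a) follows from Section~\ref{sec:checks} and Theorem~\ref{th:main}, after conditioning on $\Cm m$. For (b), the receiver draws a uniform orthogonal matrix $O$ of size $N+R$. Put $D=\bar\Cm O^*$ and $x=O(m,0)$, so that $\Cm m=Dx$. By rotation invariance, $D$ is independent of $O$. Given $D$ and $x$, the known subspace $O(\R^N\times\{0\})$ is thus uniform among the subspaces of codimension $R$ that contain $x$. Apply Theorem~\ref{th:main} to $\{HD:H\in\cH\}$.
\end{proof}

By (a), the rate $N/L$ can tend to one whenever $\kappa$ is bounded and $K=o(L)$. This covers multipath channels with arbitrary known delays, channels with both delays and Doppler shifts, and crosstalk between antennas. Complex channels are included by regarding them as real matrices of twice the size and using a real code.

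Part (b) says that if a random code carries $N+O(K)$ symbols with bounded condition number to a receiver that knows the channel, then it carries $N$ symbols to one that does not. For a fixed $H$, the Hanson--Wright inequality \cite{RV13} and a net argument give $\cond(H\bar\Cm)\le2$ with high probability when $\|H\|_F^2/\|H\|^2\ge C(N+R)$. For a convolution this ratio is $L/\mu_h^2$, where $\mu_h$ is the flatness parameter of \cite{ARR}. So the low-rate setting of that paper is covered when $L\ge C\mu_h^2(N+K)$. Their condition can still be the weaker one if $\mu_h$ is large and $K\gg N$.

\subsection{Other related work}

Random coding against an unknown filter was proposed by Asif, Mantzel and Romberg \cite{AMR}. The guarantee in \cite{ARR} requires $L\gtrsim\max(\mu_{\max}^2K,\mu_h^2N)\log^3L$, where $\mu_{\max}$ is the coherence of the filter subspace. Li, Ling, Strohmer and Wei \cite{LLSW} obtained two logarithms with a nonconvex method. The recent bound of Pinilla and Egiazarian \cite{PE} is $L\gtrsim\mu_h^2(N+K\log K)+\mu_{\max}^2K\log K$. Noise is studied further in \cite{KS,CFWY}. All these works diagonalize the channel in the Fourier basis, and their guarantees need $L$ to be a large multiple of $N$. Uniqueness with close to the minimal number of observations is known for generic subspaces \cite{LLB,KK}, without an efficient algorithm. General spaces of operators appear in matrix probing \cite{PRT,CD}, where the input is known.

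Several of our ingredients are borrowed. The set $\cZ$ is Nemirovski's relaxation of the operator norm ball \cite{Nem}, and Gaussian sampling is the usual way to round it. The objective in \eqref{eq:sdp} is in the spirit of minimum output energy detection \cite{HMV}. Lemma~\ref{lm:dir} combines Warren's theorem \cite{Warren} with a random separation argument of Dudley \cite{Dudley}. Related covering bounds for polynomial images, with a logarithm of the ambient dimension, are in \cite{ZK}. The proof of Theorem~\ref{th:fir} uses local expansions as in the fast multipole method \cite{GR}, a weighted form of Alpert's bases \cite{Alpert}, and iterative hard thresholding \cite{BD}.

What is new in Theorem~\ref{th:main} is the iteration \eqref{eq:sdp}, and the proof that it forgets its past quickly enough to reuse $O(K)$ checks indefinitely.

\section{Proof of main theorems}

Theorem~\ref{th:main} is the case $z_0=z_1=0$ of Theorem~\ref{th:stable}, so we prove the two together. The difficulty is that each $Z_t$ has about $K^2$ entries and is fitted to the same $O(K)$ checks, so the decoder might overfit them. We show that the rescaled errors never leave a deterministic set of Gaussian complexity $O(\sqrt K)$, apart from a small allowance for $z_1$. The lemmas we need are stated in Section~\ref{sec:key}.

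\subsection{Theorems~\ref{th:main} and \ref{th:stable}: A fixed set that contains every error}\label{sec:set}

Let
\[
S=\{Ax:A\in\cH\}+\operatorname{span}(z_0),\qquad \dim S\le K+1,
\]
and let $\cB$ be the set of finite sums
\[
\sum_iH(h_i)^*s_i\qquad\text{with}\quad \sum_ih_ih_i^*\in\cZ,\quad s_i\in S,\quad \sum_i\|s_i\|^2\le1 .
\]
For $Z\in\cZ_\lambda$, put $W_Z=P(I-\frac13M(Z))$, so that $\|W_Z\|\le1-\lambda/3\le\theta^2$. For $j\ge0$, define
\[
\cE_j=\operatorname{conv}\{W_{Z_j}\cdots W_{Z_1}Pb:\ b\in\cB,\ Z_1,\ldots,Z_j\in\cZ_\lambda\}.
\]
Let $\tau=c_0\lambda\epsilon$, where the absolute constant $c_0\le1/18$ is fixed in the proof of Lemma~\ref{lm:checks}. Put $\rho=\tau\sqrt{R/n}$ and
\begin{equation}\label{eq:E}
\cE=\sum_{j\ge0}2\theta^{-j/2}\cE_j+\frac{12\rho}{\lambda}\Ball,
\end{equation}
where the sum of sets consists of the sums with finitely many nonzero terms. The set $\cE$ is convex and symmetric. It does not depend on $\Phi$, $H$ or $z_1$.

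From now on we work on the event of Lemma~\ref{lm:checks}. Scaling $H,y,z_0,z_1$ by a common positive factor changes none of $u$, $\nu$ and $S$. We may therefore assume that $H=H(h)$ has norm one, and then
\[
Z_\star:=hh^*\in\cZ,\qquad M(Z_\star)\succeq2\lambda I .
\]
For a large enough $C$, \eqref{eq:noise} gives $\nu\le\tau\xi/(2\kappa)$. Hence $\nu\le\tau\delta_t$ for every $t$ at which a step is taken, including $t=0$. Put $z=z_0+z_1$. From $\|y\|\le1+\nu\|y\|$ we get $\|y\|\le2$. Since $y-z_1\in S$, at every such $t$ we have
\begin{equation}\label{eq:small}
\|z\|\le\nu\|y\|\le2\tau\delta_t,\qquad \operatorname{dist}(u,S)\le\rho\delta_t .
\end{equation}

\subsection{Convergence of the iteration}

Write $v_t=\beta_tx+e_t$ with $e_t=Pv_t$. We prove by induction that
\begin{equation}\label{eq:inv}
\|v_t\|\le1,\qquad e_t\in\delta_t(\cE\cap\Ball),\qquad \beta_t^2\ge\lambda-3\epsilon\sum_{0\le j<t}\theta^j .
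\end{equation}
Since $3\epsilon/(1-\theta)=\lambda/2$, this gives $\sin\angle(v_t,x)\le\delta_t/\sqrt{\lambda/2}=2\kappa\delta_t$. The claims on the accuracy and the number of steps follow.

\paragraph{The start.}
Let $q\in\R^K$ have entries $\ip{H_k^*u}{x}$. By \eqref{eq:small} and Lemma~\ref{lm:checks}(b),
\begin{equation}\label{eq:Qq}
|\tr(QZ)-q^*Zq|\le\epsilon\qquad\text{for all }Z\in\cZ .
\end{equation}
As $(I-uu^*)Hx=-(I-uu^*)z$, we have
\[
q^*Z_\star q=\ip u{Hx}^2\ge\|Hx\|^2-\|z\|^2\ge2\lambda-\epsilon .
\]
The matrix $Z$ found by the decoder therefore has $q^*Zq\ge2\lambda-4\epsilon$.

For every unit vector $p'$, the matrix $Z^{1/2}p'p'^*Z^{1/2}$ is dominated by $Z$, so it lies in $\cZ$. Taking $p'$ parallel to $Z^{1/2}q$ in \eqref{eq:Qq} shows that the largest eigenvalue of $Z^{1/2}QZ^{1/2}$ is at least $2\lambda-5\epsilon$. Taking $p'=p$ then gives
\[
\beta_0^2=(q^*Z^{1/2}p)^2\ge2\lambda-6\epsilon\ge\lambda .
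\]
Also $\|H(Z^{1/2}p)\|\le1$, so $\|v_0\|\le1$. Splitting $u$ into its components in $S$ and $S^\perp$ gives $e_0\in P\cB+\rho\Ball\subset\cE$. This proves \eqref{eq:inv} for $t=0$.

\paragraph{The true channel is feasible.}
Assume \eqref{eq:inv} at a time when a step is taken, and drop the index $t$. Put $d_\star=M_y(Z_\star)v$ and $r_\star=\ip v{d_\star}=\|(I-uu^*)Hv\|^2$. With $b=\ip u{Hv}\in[-1,1]$, we can write
\[
(I-uu^*)Hv=(I-uu^*)(He-\beta z)=H\Big(v-\frac{bx}{\|y\|}\Big)-\frac{bz}{\|y\|}.
\]
The middle expression has norm at most $\delta+\|z\|$. The last has norm at least $\|e\|/\kappa-\nu$. Thus
\begin{equation}\label{eq:rstar}
2\lambda\|e\|^2-\epsilon\delta^2\ \le\ r_\star\ \le\ 2\delta^2 .
\end{equation}
Moreover $|\ip x{d_\star}|=|\ip z{(I-uu^*)Hv}|\le4\tau\delta^2\le\epsilon\delta^2$. Lemma~\ref{lm:step} now gives
\begin{equation}\label{eq:slack}
\ip{\Gamma v}{d_\star}\le2\epsilon\delta^2,
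\end{equation}
so $Z_\star$ is feasible for \eqref{eq:sdp}.

\paragraph{The chosen step makes progress.}
Let $d=M_y(Z_t)v$ and $r=\ip vd$. Near-optimality and \eqref{eq:rstar} give $r\ge2\lambda\|e\|^2-2\epsilon\delta^2$. The last constraint in \eqref{eq:sdp} and Lemma~\ref{lm:step} give $\beta\ip xd\le4\epsilon\delta^2$. Since $0\preceq M_y(Z_t)\preceq I$, we also have $\|d\|^2\le r$. Therefore
\[
\|v_{t+1}\|^2\le\|v\|^2-\tfrac23r+\tfrac19r\le\|v\|^2-\tfrac12r,
\qquad
\beta_{t+1}^2\ge\beta^2-\tfrac23\beta\ip xd\ge\beta^2-3\epsilon\delta^2 .
\]
Subtracting,
\[
\|e_{t+1}\|^2\le(1-\lambda)\|e\|^2+4\epsilon\delta^2\le\theta\delta^2=\delta_{t+1}^2 .
\]
Finally, $e_{t+1}\in\delta_{t+1}\cE$ by Lemma~\ref{lm:step}. This completes the induction.

\paragraph{Running time.}
We have $\tr M(Z)=\tr M'(Z)=\tr Z$. So $\tr Z\le n$ on $\cZ$, and $\cZ$ contains every $Y$ with $0\preceq Y\preceq I/K$. Let $\eta=\epsilon\delta^2/(1+\|\Gamma\|)$. By \eqref{eq:rstar} and \eqref{eq:slack}, $(1-\eta)Z_\star+\eta Y$ is feasible for \eqref{eq:sdp} for every such $Y$. Lemma~\ref{lm:checks}(c) gives $\|\Gamma\|\le9n$.

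Each feasible set thus lies in a ball of radius $n$, and contains a ball whose radius is inverse polynomial in $n,K,\kappa$ and $1/\xi$. The objectives are linear and polynomially bounded. Under these conditions the ellipsoid method returns a feasible point of the required accuracy, in time polynomial in the dimensions and in the logarithms of these quantities \cite[Chapter 5]{BN}. Theorems~\ref{th:main} and \ref{th:stable} follow. \qed

\subsection{Theorem~\ref{th:fir}: Short filters}\label{sec:fir}

The reciprocal of a polynomial is smooth away from its roots. We use this to build, from $y$ alone, an orthogonal decomposition in which the codeword is almost exactly sparse.

\paragraph{Fourier coordinates.}
Identify $\R^L$ isometrically, through the DFT, with $\bigoplus_{\ell=0}^{\lfloor L/2\rfloor}\F_\ell$. Here $\F_\ell=\R$ at the \emph{real frequencies} $\ell\in\{0,L/2\}$, and $\F_\ell=\mathbb C$ otherwise. Let $x=\Cm m/\|\Cm m\|$, and absorb all scale factors into the filter. Then
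\[
y_\ell=w(\omega_\ell)x_\ell,\qquad \omega_\ell=\mathrm e^{-2\pi\mathrm j\ell/L},
\]
where $w$ now denotes a nonzero real polynomial of degree less than $K$. The vector $x$ is uniform on the sphere, so with probability $1-O(L^{-\alpha})$,
\begin{equation}\label{eq:flat}
\mu:=L^{-\alpha-2}\ \le\ |x_\ell|\ \le\ \sqrt{C\alpha\log L/L}\qquad\text{for all }\ell .
\end{equation}
Condition on such an $x$. The decoder forms $R=L-N$ random checks as in Section~\ref{sec:checks}. Let $\Lambda$ consist of the real frequencies and of those where $y_\ell=0$. This set is known to the decoder, and $|\Lambda|\le K+1$.

\paragraph{The blocks.}
Consider the half-open dyadic intervals $I\subset[0,1)$ of length $2^{-j}$, for levels $0\le j\le J=\lceil\log_2L\rceil$. We write $\ell\in I$ if $\ell/L\in I$. Fix an integer $d=O(\alpha\log L)$ such that
\[
\sigma:=2L^94^{-d}\le L^{-\alpha-5}.
\]
Let $V_I$ be the space of vectors that equal $y_\ell\,p(\omega_\ell)$ for $\ell\in I\setminus\Lambda$ and vanish elsewhere, where $p$ ranges over complex polynomials of degree less than $d$. If $I',I''$ are the halves of $I$, then $V_I\subset V_{I'}\oplus V_{I''}$. Let $U_I$ be the orthogonal complement of $V_I$ in this sum.

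An interval of level $J$ contains at most one frequency. Hence the spaces
\[
V_{[0,1)},\qquad U_I\ \ (I\text{ of level less than }J),\qquad \F_\ell\ \ (\ell\in\Lambda)
\]
form an orthogonal decomposition of $\R^L$, computable from $y$. We call them blocks.

Lemma~\ref{lm:approx} declares at most $CK$ intervals of each level bad. On every other interval there is a polynomial $p$ of degree less than $d$ with
\begin{equation}\label{eq:local}
|x_\ell-y_\ell\,p(\omega_\ell)|\le\sigma|x_\ell|\qquad(\ell\in I).
\end{equation}
Start from $[0,1)$, and keep splitting bad intervals until only good intervals and intervals of level $J$ remain. The sum of the spaces $V_I$ over the remaining intervals equals $V_{[0,1)}$ plus the $U_I$ of the intervals that were split. By \eqref{eq:local}, $x$ is therefore within $\sigma$ of a vector supported on at most $s=\lceil CK\log L\rceil$ blocks.

\paragraph{Fixing the scale.}
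Choose a level $j_0$ with $2^{j_0}$ a sufficiently large constant multiple of $\alpha K\log L$. By \eqref{eq:Lfir}, $2^{j_0}\le L$. Let $V$ be the sum of the spaces $V_I$ at this level and the spaces $\F_\ell$, $\ell\in\Lambda$. The bad intervals at level $j_0$ contain at most $CKL2^{-j_0}$ frequencies. So \eqref{eq:flat} and \eqref{eq:local} give $\operatorname{dist}(x,V)^2\le1/100$.

We work on the event of Lemma~\ref{lm:firiso} with $q=9s+2^{j_0}+1$, which \eqref{eq:Lfir} permits. Each block contributes at most three breakpoints. Therefore, whatever $w$ is, the vectors in $V$ and the vectors supported on $3s$ blocks have form (i) of that lemma.

The decoder finds a unit vector $a\in V$ that minimizes $\|\Phi a\|$. Comparing it with the normalized projection of $x$ onto $V$ gives $\|Pa\|^2\le3/100$. Put
\[
\Psi=\begin{bmatrix}\Phi\\ a^*\end{bmatrix},\qquad x_\star=\frac{x}{\ip ax}.
\]
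Then $1\le\|x_\star\|\le2$, $\|\Psi\|\le4\sqrt L$, and $\Psi x_\star=(0,\ldots,0,1)$ is known. We have $\Psi^*\Psi-I=aa^*-xx^*-\Delta$ and $\|aa^*-xx^*\|=\|Pa\|$. So every vector $b$ of either form in Lemma~\ref{lm:firiso} satisfies
\begin{equation}\label{eq:rip}
\big|\|\Psi b\|^2-\|b\|^2\big|\le\tfrac15\|b\|^2 .
\end{equation}

\paragraph{Thresholding.}
Let $x^\sharp$ be supported on $s$ blocks, with $\|x^\sharp-x_\star\|\le2\sigma$. Starting from $v=0$, the decoder repeatedly forms $g=v+\Psi^*(\Psi x_\star-\Psi v)$ and replaces $v$ by the vector $v^+$ that keeps the $s$ largest blocks of $g$.

Let $\Pi$ project onto the at most $3s$ blocks used by $v$, $v^+$ and $x^\sharp$. Then $\|\Pi g-v^+\|\le\|\Pi g-x^\sharp\|$, and $\|\Pi(I-\Psi^*\Psi)\Pi\|\le1/5$ by \eqref{eq:rip}. Since
\[
g-x^\sharp=(I-\Psi^*\Psi)(v-x^\sharp)+\Psi^*\Psi(x_\star-x^\sharp),
\]
we obtain
\[
\|v^+-x^\sharp\|\le2\|\Pi g-x^\sharp\|\le\tfrac25\|v-x^\sharp\|+64L\sigma .
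\]
After $O(d)$ rounds, $\|v-x_\star\|\le CL\sigma$. As \eqref{eq:Lfir} forces $L$ to be large, this gives
\begin{equation}\label{eq:basin}
\|v-x_\star\|\le\frac{\mu}{100\sqrt L}.
\end{equation}

\paragraph{Newton steps.}
For $v$ obeying \eqref{eq:basin}, let $T(v)$ be the space of vectors $b$ that are arbitrary on $\Lambda$ and satisfy
\[
b_\ell=v_\ell^2\,w'(\omega_\ell)/y_\ell\qquad(\ell\notin\Lambda)
\]
for some real polynomial $w'$ of degree less than $K$. The vectors in $T(x_\star)$ have form (ii) of Lemma~\ref{lm:firiso}. Moreover $T(v)=DT(x_\star)$, where $D$ is diagonal, with entries $(v_\ell/x_{\star\ell})^2$ off $\Lambda$ and $1$ on $\Lambda$. By \eqref{eq:flat} and \eqref{eq:basin}, $\|D-I\|\le0.03/\sqrt L$. With \eqref{eq:rip} and $\|\Psi\|\le4\sqrt L$, this gives $\|\Psi b\|\ge\|b\|/2$ on $T(v)$.

Off $\Lambda$, we have $1/x_{\star\ell}=\ip ax\,w(\omega_\ell)/y_\ell$ and
\[
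x_{\star\ell}=2v_\ell-\frac{v_\ell^2}{x_{\star\ell}}+\frac{(x_{\star\ell}-v_\ell)^2}{x_{\star\ell}} .
\]
So some $b_0\in2v+T(v)$ has $\|b_0-x_\star\|\le\|v-x_\star\|^2/\mu$. The decoder lets $v^+$ minimize $\|\Psi b-\Psi x_\star\|$ over $b\in2v+T(v)$, which is a least-squares problem. Then
\[
\|v^+-b_0\|\le2\|\Psi(v^+-b_0)\|\le4\|\Psi(b_0-x_\star)\|,
\]
and hence
\[
\|v^+-x_\star\|\le\frac{17\sqrt L}{\mu}\|v-x_\star\|^2\le\tfrac15\|v-x_\star\| .
\]
Thus \eqref{eq:basin} persists, and $O(\log(2/\xi))$ steps reach accuracy $\xi$. None of the events we used depends on $w$, so Theorem~\ref{th:fir} follows. \qed

\subsection{Key lemmas}\label{sec:key}

The first three lemmas use the notation of Section~\ref{sec:set}.

\begin{lem}[The error set is small]\label{lm:width}
$\gamma(\cE)\le C\lambda^{-7/4}\sqrt K+12c_0\epsilon\sqrt R$.
\end{lem}

\begin{lem}[Accuracy of the checks]\label{lm:checks}
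Under \eqref{eq:R}, the following hold with probability at least $1-2\exp(-cR/\kappa^8)$.
\begin{enumerate}
\item[(a)] $|\ip a{\Delta b}|\le\epsilon/6$ for all $a,b\in\cE\cap\Ball$.
\item[(b)] $|\sum_i\ip{H(h_i)^*u}{\Delta H(h_i)^*u}|\le\epsilon$ whenever $\sum_ih_ih_i^*\in\cZ$ and $u$ is a unit vector with $\operatorname{dist}(u,S)\le\rho$.
\item[(c)] $\|\Phi\|\le3\sqrt{n/R}$.
\end{enumerate}
\end{lem}

\begin{lem}[One step]\label{lm:step}
Assume (a) of Lemma~\ref{lm:checks}. Let $\delta>0$, $\|v\|\le1$, $Pv\in\delta(\cE\cap\Ball)$ and $\operatorname{dist}(u,S)\le\rho\delta$. Let $Z\in\cZ_\lambda$, and suppose that $d=M_y(Z)v$ satisfies $\ip vd\le4\delta^2$. Then
\[
P(v-d/3)\in\theta^{1/2}\delta\,\cE
\qquad\text{and}\qquad
|\ip{\Gamma v}d-\ip xv\ip xd|\le\epsilon\delta^2 .
\]
\end{lem}

The last two use the notation of Section~\ref{sec:fir}.

\begin{lem}[Local inverses of a short filter]\label{lm:approx}
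Let $w\ne0$ have degree less than $K$. At each level $j\le J$, all but $CK$ of the dyadic intervals $I$ admit a polynomial $p$ of degree less than $d$ such that $|1-w(\omega_\ell)p(\omega_\ell)|\le2L^94^{-d}$ for all $\ell\in I$.
\end{lem}

\begin{lem}[Accuracy of the checks for all short filters]\label{lm:firiso}
Let $\Phi$ consist of $R$ random checks for a unit vector $x\in\R^L$. Suppose that $q\ge K$ and $R\ge C\alpha q(d+\log L)$. With probability at least $1-L^{-\alpha}-\mathrm e^{-L/2}$, we have $\|\Phi\|\le3\sqrt L$, and
\[
|\ip b{\Delta b}|\le\|b\|^2/100
\]
for every $b$ with the following structure. There are a set $\Lambda$ of at most $K+1$ frequencies, including the real ones, and real polynomials $w,w'$ of degree less than $K$, such that one of the following holds for all $\ell\notin\Lambda$:
\begin{enumerate}
\item[(i)] $b_\ell=x_\ell w(\omega_\ell)p_i(\omega_\ell)$ on the $i$th interval of a partition of the frequencies into at most $q$ intervals, where the $p_i$ have degree less than $d$;
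\item[(ii)] $w(\omega_\ell)\ne0$ and $b_\ell=x_\ell w'(\omega_\ell)/w(\omega_\ell)$.
\end{enumerate}
\end{lem}

\section{Concentration inequalities}

We use three known results. The first controls a Gaussian matrix on an arbitrary set.

\begin{prop}[{\cite[Theorem 1.4]{LMPV}}]\label{prop:dev}
Let $G$ be an $R\times n$ Gaussian matrix, $T\subset\Ball$ and $t\ge0$. With probability at least $1-\mathrm e^{-t^2}$,
\[
\sup_{a\in T}\big|\|Ga\|-\sqrt R\|a\|\big|\le C(\gamma(T)+t).
\]
\end{prop}

Jensen's inequality gives $\gamma(PT)\le\gamma(T)$. So, with the same probability,
\begin{equation}\label{eq:dev}
\sup_{a\in T}\big|\|\Phi a\|-\|Pa\|\big|\le\frac{C(\gamma(T)+t)}{\sqrt R}.
\end{equation}
If the left side is at most $\eta\le1$, then $|\ip a{\Delta a}|\le3\eta$ on $T$. We also use the standard bound $\|G\|\le\sqrt R+2\sqrt n$, which fails with probability at most $\mathrm e^{-n/2}$.

\begin{prop}[Dudley's entropy bound; see {\cite[Section 8.1]{HDP}}]\label{prop:dudley}
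Let $T$ be a nonempty subset of the unit sphere, and let $\mathcal N(t)$ be the largest size of a $t$-separated subset of $T$. Then $\gamma(T)\le C+C\int_0^1\sqrt{\log\mathcal N(t)}\,dt$.
\end{prop}

\begin{prop}[Warren \cite{Warren}]\label{prop:warren}
If $k\ge p$, then $k$ real polynomials of degree at most $d$ in $p$ variables take at most $(4\mathrm edk/p)^p$ sign patterns in $\{-,+\}^k$.
\end{prop}

For a map $f$ with values in $\R^n$, let $\Dir(f)$ be the set of directions $f/\|f\|$ of its nonzero values. Lemma~\ref{lm:dir} below uses the last two propositions to bound $\gamma(\Dir(f))$ for polynomial maps.

\section{Proof of key lemmas}

\subsection{Proof of Lemma~\ref{lm:width}}

Fix $j\ge0$. For $h_0,\ldots,h_j\in\R^K$ and $s\in S$, define
\[
f(h_0,\ldots,h_j,s)=X(h_j)\cdots X(h_1)\,PH(h_0)^*s,\qquad X(h)=P\big(I-\tfrac13H(h)^*H(h)\big).
\]
This is a polynomial map of degree at most $2j+2$ in at most $(j+2)K+1$ variables. By Lemma~\ref{lm:dir},
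\[
\gamma(\Dir(f))\le C\sqrt{K(j+1)\log(j+2)}\le C\sqrt K\,(j+1)^{3/4}.
\]

Consider a generator $a=W_{Z_j}\cdots W_{Z_1}Pb$ of $\cE_j$. By Lemma~\ref{lm:wick}, there is a random pair $(h_0,s)\in\R^K\times S$ with
\[
\E H(h_0)^*s=b,\qquad \E\|H(h_0)^*s\|^2\le3 .
\]
Draw $h_i\sim\mathrm{Normal}(0,Z_i)$ for $1\le i\le j$, independently of each other and of this pair. Then $\E X(h_i)=W_{Z_i}$. By the last part of Lemma~\ref{lm:wick}, every fixed vector $e$ satisfies
\[
\E\|X(h_i)e\|^2\le\|e\|^2-\tfrac23\ip e{M(Z_i)e}+\tfrac39\ip e{M(Z_i)e}\le(1-\lambda/3)\|e\|^2\le\theta^2\|e\|^2 .
\]
By independence, $\E f=a$ and $\E\|f\|^2\le3\theta^{2j}$. For every fixed $g\in\R^n$ it follows that
\[
|\ip ga|\le\E|\ip gf|\le\sqrt3\,\theta^j\sup_{a'\in\Dir(f)}|\ip g{a'}| .
\]
The right side does not depend on $b$ or on the $Z_i$. So the bound holds on all of $\cE_j$, and $\gamma(\cE_j)\le C\theta^j(j+1)^{3/4}\sqrt K$. Summing in \eqref{eq:E},
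\[
\gamma(\cE)\le C\sqrt K\sum_{j\ge0}\theta^{j/2}(j+1)^{3/4}+\frac{12\rho\sqrt n}{\lambda}
\le C\lambda^{-7/4}\sqrt K+12c_0\epsilon\sqrt R .
\]

\subsection{Proof of Lemma~\ref{lm:checks}}

Let $f_0(h,s)=H(h)^*s$ on $\R^K\times S$, and let $T=(\cE\cap\Ball)\cup\Dir(f_0)$. By Lemmas~\ref{lm:width} and \ref{lm:dir},
\[
\gamma(T)\le C\lambda^{-7/4}\sqrt K+12c_0\epsilon\sqrt R .
\]
Apply \eqref{eq:dev} with $t=c_0\epsilon\sqrt R$. Note that $\lambda^{-7/2}\epsilon^{-2}$ is a constant times $\kappa^{15}$. For $c_0$ small enough, and the constant in \eqref{eq:R} large enough, we get
\begin{equation}\label{eq:onT}
\sup_{a\in T}\big|\|\Phi a\|-\|Pa\|\big|\le\epsilon/36
\end{equation}
with probability at least $1-\exp(-cR/\kappa^8)$. The bound on $\|G\|$ gives (c).

On the convex symmetric set $\cE\cap\Ball$, \eqref{eq:onT} gives $|\ip a{\Delta a}|\le\epsilon/12$. Applying this to $(a\pm b)/2$ and subtracting proves (a).

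For (b), write $A_i=H(h_i)$, and split $u=u'+u''$ into its components in $S$ and $S^\perp$. By \eqref{eq:onT} and (c),
\[
\big|\|\Phi A_i^*u\|-\|PA_i^*u\|\big|\le\frac\epsilon{36}\|A_i^*u'\|+4\sqrt{\frac nR}\,\|A_i^*u''\| .
\]
Since $\sum_iA_iA_i^*\preceq I$, the right side has $\ell_2$ norm over $i$ at most $\epsilon/36+4\tau\le\epsilon/3$. For the same reason $\sum_i\|PA_i^*u\|^2\le1$. Hence $\sum_i\|\Phi A_i^*u\|^2$ and $\sum_i\|PA_i^*u\|^2$ differ by at most $\epsilon$, which is (b).

\subsection{Proof of Lemma~\ref{lm:step}}

Write $v=\beta x+e$ with $e=Pv$, and $Z=\sum_ih_ih_i^*$ with $A_i=H(h_i)$. Split $u=u'+u''$ as above. The numbers $b_i=\ip u{A_iv}$ satisfy $\sum_ib_i^2\le1$, and
\[
(I-uu^*)A_iv=A_ie+s_i-b_iu'',\qquad\text{where}\quad s_i=\beta A_ix-b_iu'\in S .
\]
The squared norms of the left sides sum to $\ip vd\le4\delta^2$. By the triangle inequality,
\[
\Big(\sum_i\|s_i\|^2\Big)^{1/2}\le2\delta+\delta+\rho\delta\le4\delta .
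\]
Multiplying the identity above by $A_i^*$ and summing gives
\[
d=M(Z)e+\sum_iA_i^*s_i-\sum_ib_iA_i^*u'' .
\]
The second term lies in $4\delta\cB$. The third has norm at most $\rho\delta$, because $\sum_iA_i^*A_i\preceq I$. Therefore
\[
P(v-d/3)\in\delta\big(W_Z\cE+\tfrac43\cE_0+\rho\Ball\big).
\]
The set in parentheses lies in $\theta^{1/2}\cE$. To see this from \eqref{eq:E}, note that $W_Z\cE_j\subset\cE_{j+1}$, that $\frac43\le2\theta^{1/2}$, and that
\[
\theta^2\frac{12\rho}\lambda+\rho\le\theta^{1/2}\frac{12\rho}\lambda,
\]
since $\theta^{1/2}-\theta^2\ge\theta(1-\theta)\ge\lambda/12$. This proves the first claim.

It follows that $Pd=3\big(e-P(v-d/3)\big)\in6\delta\cE$. Also $\|d\|^2\le\ip vd\le4\delta^2$. So $e/\delta$ and $Pd/(6\delta)$ both lie in $\cE\cap\Ball$, and Lemma~\ref{lm:checks}(a) gives
\[
|\ip{\Gamma v}d-\ip xv\ip xd|=|\ip e{\Delta Pd}|\le\epsilon\delta^2 .
\]

\subsection{Proof of Lemma~\ref{lm:approx}}

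Fix a level $j$ and put $r=\pi2^{-j}$. Let $c_I$ be the point of the unit circle that corresponds to the midpoint of $I$, so that $|\omega_\ell-c_I|\le r$ for $\ell\in I$. Let $\zeta_k$ be the roots of $w$, with multiplicity. Call $I$ good if
\[
|\zeta_k-c_I|\ge8r\ \text{ for all }k,\qquad\text{and}\qquad\sum_k\frac r{|\zeta_k-c_I|}\le\log L,
\]
and bad otherwise.

The $2^j$ points $c_I$ are equally spaced, so a disc of radius $t\ge r$ contains at most $Ct/r$ of them. Hence the first condition fails for at most $CK$ intervals. The same count gives, for each root,
\[
\sum_I\min\Big(1,\frac r{|\zeta_k-c_I|}\Big)\le\sum_{i=1}^{2^j}\frac Ci\le C\log L .
\]
By Markov's inequality, at most $CK$ further intervals fail the second condition.

Let $I$ be good, and let $F(\omega)=w(c_I)/w(\omega)$. On the disc $|\omega-c_I|\le4r$ this function is analytic, and
\[
|F(\omega)|\le\prod_k\Big(1-\frac{4r}{|\zeta_k-c_I|}\Big)^{-1}\le\exp\Big(\sum_k\frac{8r}{|\zeta_k-c_I|}\Big)\le L^8 .
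\]
By Cauchy's estimates, its Taylor polynomial $F_d$ of degree $d-1$ at $c_I$ satisfies $|F-F_d|\le2L^84^{-d}$ on the disc $|\omega-c_I|\le r$. On that disc we also have $|1/F|\le\prod_k(1+r/|\zeta_k-c_I|)\le L$. The polynomial $p=F_d/w(c_I)$ satisfies $1-wp=(F-F_d)/F$, and the lemma follows.

\subsection{Proof of Lemma~\ref{lm:firiso}}

Fix $\Lambda$ and a partition. The vectors of form (i) are values of a real polynomial map of degree $2$ in at most $Cqd$ variables. These variables are the coefficients of $w$ and of the $p_i$, together with the entries on $\Lambda$.

Multiply a vector of form (ii) by the positive number $\prod_{k\notin\Lambda}|w(\omega_k)|^2$. Its entries off $\Lambda$ become
\[
x_\ell\,w'(\omega_\ell)\,\overline{w(\omega_\ell)}\prod_{k\notin\Lambda,\ k\ne\ell}|w(\omega_k)|^2 .
\]
With the entries on $\Lambda$ as free variables, this is a value of a real polynomial map of degree at most $L$ in at most $4K+2$ variables.

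In all there are at most $2L^{q+K+1}\le L^{4q}$ such maps $f$. By Lemma~\ref{lm:dir}, each has $\gamma(\Dir(f))^2\le Cq(d+\log L)$. Apply \eqref{eq:dev} to each $\Dir(f)$ with $t^2=(4q+\alpha)\log L$. The right side of \eqref{eq:dev} is then at most $1/300$. A union bound, together with the bound on $\|G\|$, completes the proof.

\section{Supporting Lemmas}

\begin{lem}\label{lm:dir}
If $f:\R^p\to\R^n$ is a polynomial map of degree at most $d$, where $p,d\ge1$, then
\[
\gamma(\Dir(f))\le C\sqrt{p\log(2d)} .
\]
\end{lem}

\begin{proof}
We may assume that $f\not\equiv0$. Let $a_1,\ldots,a_{\mathcal N}\in\Dir(f)$ be $t$-separated, with $0<t\le1$. For a Gaussian vector $g$ and $i\ne i'$, the signs of $\ip g{a_i}$ and $\ip g{a_{i'}}$ differ with probability at least $t/\pi$. Draw $k=p+\lceil2\pi t^{-1}\log\mathcal N\rceil$ independent Gaussian vectors. The expected number of pairs that none of them separates is at most $\frac12\mathcal N^2\mathrm e^{-kt/\pi}<1$. So for some $g_1,\ldots,g_k$, the polynomials $\ip{g_1}f,\ldots,\ip{g_k}f$ take at least $\mathcal N$ patterns of nonzero signs.

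Put $y=p^{-1}\log\mathcal N$. Proposition~\ref{prop:warren} gives $\mathrm e^y\le4\mathrm edk/p\le Cd(1+y)/t$. Since $1+y\le2\mathrm e^{y/2}$, we get $\log\mathcal N\le2p\log(Cd/t)$. Now apply Proposition~\ref{prop:dudley}.
\end{proof}

\begin{lem}\label{lm:wick}
Let $Z=\sum_ih_ih_i^*\in\cZ$ and $s_i\in\R^L$. Put $h=\sum_ig_ih_i$ and $s=\sum_ig_is_i$, with independent standard normal $g_i$. Then
\[
\E H(h)^*s=\sum_iH(h_i)^*s_i,\qquad \E\|H(h)^*s\|^2\le3\sum_i\|s_i\|^2 .
\]
In particular, $\E\|H(h)^*H(h)e\|^2\le3\ip e{M(Z)e}$ for every $e\in\R^n$.
\end{lem}

\begin{proof}
The first identity is immediate. With $A_i=H(h_i)$, the formula for Gaussian fourth moments gives
\[
\E\|H(h)^*s\|^2=\Big\|\sum_iA_i^*s_i\Big\|^2+\sum_{i,j}\|A_i^*s_j\|^2+\sum_{i,j}\ip{A_i^*s_j}{A_j^*s_i} .
\]
The first term is at most $\sum_i\|s_i\|^2$, because $\sum_iA_i^*A_i\preceq I$. So is the second, because $\sum_iA_iA_i^*\preceq I$. The third is at most the second, by the Cauchy--Schwarz inequality. For the last claim, take $s_i=A_ie$.
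\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Near $H$, the map $H'\mapsto H'^{-1}y$ is smooth on $\cH$. Its derivative at $H$ is $A\mapsto-H^{-1}Ax$, which is injective. So it maps a small neighborhood of $H$ diffeomorphically onto a $K$-dimensional manifold through $x$.

The tangent space at $x$ contains $x$, and its image under $P$ has dimension $K-1\ge R$. Hence $\Phi$ has rank $R$ on this tangent space almost surely. By the implicit function theorem, the manifold meets $\ker\Phi$, near $x$, in a manifold of dimension $K-R\ge2$. Such a manifold has points arbitrarily close to $x$ that are not multiples of $x$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{ARR} A. Ahmed, B. Recht, and J. Romberg, ``Blind deconvolution using convex programming,'' \emph{IEEE Trans. Inform. Theory}, vol.~60, 2014. Corrected version: arXiv:1211.5608.

\bibitem{CT} E. Cand\`es and T. Tao, ``Decoding by linear programming,'' \emph{IEEE Trans. Inform. Theory}, vol.~51, 2005.

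\bibitem{RV05} M. Rudelson and R. Vershynin, ``Geometric approach to error-correcting codes and reconstruction of signals,'' \emph{Int. Math. Res. Not.}, 2005.

\bibitem{RV13} M. Rudelson and R. Vershynin, ``Hanson--Wright inequality and sub-gaussian concentration,'' \emph{Electron. Commun. Probab.}, vol.~18, 2013.

\bibitem{AMR} M. S. Asif, W. Mantzel, and J. Romberg, ``Channel protection: Random coding meets sparse channels,'' arXiv:0908.4265.

\bibitem{LLSW} X. Li, S. Ling, T. Strohmer, and K. Wei, ``Rapid, robust, and reliable blind deconvolution via nonconvex optimization,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~47, 2019.

\bibitem{PE} S. Pinilla and K. Egiazarian, ``Blind deconvolution via invex optimization,'' arXiv:2612.49735.

\bibitem{KS} F. Krahmer and D. St\"oger, ``On the convex geometry of blind deconvolution and matrix completion,'' \emph{Comm. Pure Appl. Math.}, vol.~74, 2021.

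\bibitem{CFWY} Y. Chen, J. Fan, B. Wang, and Y. Yan, ``Convex and nonconvex optimization are both minimax-optimal for noisy blind deconvolution under random designs,'' \emph{J. Amer. Statist. Assoc.}, vol.~118, 2023.

\bibitem{LLB} Y. Li, K. Lee, and Y. Bresler, ``Identifiability and stability in blind deconvolution under minimal assumptions,'' \emph{IEEE Trans. Inform. Theory}, vol.~63, 2017.

\bibitem{KK} M. Kech and F. Krahmer, ``Optimal injectivity conditions for bilinear inverse problems with applications to identifiability of deconvolution problems,'' \emph{SIAM J. Appl. Algebra Geom.}, vol.~1, 2017.

\bibitem{PRT} G. Pfander, H. Rauhut, and J. Tanner, ``Identification of matrices having a sparse representation,'' \emph{IEEE Trans. Signal Process.}, vol.~56, 2008.

\bibitem{CD} J. Chiu and L. Demanet, ``Matrix probing and its conditioning,'' \emph{SIAM J. Numer. Anal.}, vol.~50, 2012.

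\bibitem{Nem} A. Nemirovski, ``Sums of random symmetric matrices and quadratic optimization under orthogonality constraints,'' \emph{Math. Program.}, vol.~109, 2007.

\bibitem{HMV} M. Honig, U. Madhow, and S. Verd\'u, ``Blind adaptive multiuser detection,'' \emph{IEEE Trans. Inform. Theory}, vol.~41, 1995.

\bibitem{Warren} H. E. Warren, ``Lower bounds for approximation by nonlinear manifolds,'' \emph{Trans. Amer. Math. Soc.}, vol.~133, 1968.

\bibitem{Dudley} R. M. Dudley, ``Central limit theorems for empirical measures,'' \emph{Ann. Probab.}, vol.~6, 1978.

\bibitem{ZK} Y. Zhang and J. Kileel, ``Covering number of real algebraic varieties and beyond: Improved bounds and applications,'' arXiv:2311.05116.

\bibitem{GR} L. Greengard and V. Rokhlin, ``A fast algorithm for particle simulations,'' \emph{J. Comput. Phys.}, vol.~73, 1987.

\bibitem{Alpert} B. Alpert, ``A class of bases in $L^2$ for the sparse representation of integral operators,'' \emph{SIAM J. Math. Anal.}, vol.~24, 1993.

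\bibitem{BD} T. Blumensath and M. Davies, ``Iterative hard thresholding for compressed sensing,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~27, 2009.

\bibitem{BN} A. Ben-Tal and A. Nemirovski, \emph{Lectures on Modern Convex Optimization}. SIAM, 2001.

\bibitem{LMPV} C. Liaw, A. Mehrabian, Y. Plan, and R. Vershynin, ``A simple tool for bounding the deviation of random matrices on geometric sets,'' in \emph{Geometric Aspects of Functional Analysis}. Springer, 2017. Numbering as in arXiv:1603.00897.

\bibitem{HDP} R. Vershynin, \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\end{thebibliography}

\end{document}
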